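# The Price of a Tie: Regret of Stable-Optimum Top-k Bandits with Intermittent Exact Ties

Claude

*Autonomous unpublished manuscript*

***Abstract*—A subset of options can be best in every round and still be hard to find, if it spends most of its time tied with rivals. We determine the cost of such ties when the learner selects $k$ of $d$ items and sees only their noisy total loss, bounded by $\sigma$. We assume that one subset is always optimal, that every suboptimal subset is worse by at least $\gamma$, and that the family of optimal subsets passes through at most $M$ phases. Losses may otherwise drift freely.**

Let $\kappa=\min\{k,d-k\}$. Suppose that $T\ge dM^2\sigma^2/\gamma^2$, and that $\gamma$ is at most half the item-loss bound and polylogarithmically smaller than $\sigma$. We show that the minimax regret against oblivious environments is, up to logarithmic factors,
$$\frac{\sigma^2}{\gamma}\Big(d+\sqrt{\kappa dM}+M\min\{\kappa,\sqrt d\}\Big),$$
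whereas against adaptive environments it is $\sigma^2dM/\gamma$. Thus the duration of ties matters at most polylogarithmically, but their number matters linearly, although the optimal subset never has to change. The upper bounds hold at every horizon and use neither $\gamma$ nor $M$.

***Index Terms*—combinatorial bandits, non-stationary bandits, minimax lower bounds, ties**

## I. Introduction

A drifting environment need not change which decision is best. Aghamohseni, Moslemi and Ahmadi [1] formalize this for top-k linear bandits through a *stable optimum*: a fixed subset $S^\star$ that is never beaten but may be tied. Under a prefix-separation condition, their algorithm RR-decay locks in on $S^\star$ and has regret $\widetilde O(\mathrm{poly}(d,k)\sqrt T)$. They identify bursts of ties as the main difficulty, and absorb them into a slack constant that grows with their duration.

We ask what ties really cost. To isolate their effect, we require every gap to be either zero or at least $\gamma$. Two answers are plausible. Ties might be free, since a tied choice causes no regret and evidence about $S^\star$ never expires. Alternatively, each burst might cost as much as learning from scratch, since it hides the informative rounds among uninformative ones.

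The second answer is right for adaptive environments. For oblivious environments neither is right: once phases are numerous, each costs about $\min\{\kappa,\sqrt d\}\,\sigma^2/\gamma$.

### A. Contributions

Under a stable optimum, gaps that are zero or at least $\gamma$, and at most $M$ phases, we prove the following.

- **Lower bounds from two tie patterns.** Items that leave a tie independently force the term $\sqrt{\kappa dM}$. Items that leave it together, in rare windows, force the term $M\min\{\kappa,\sqrt d\}$. Both bounds need the horizon and gap restrictions of Theorem 1.
- **An algorithm that matches them up to logarithms.** It keeps random groups of items fixed over blocks of rounds, and pools uniform samples only from blocks that pass a separate test. For $k=1$, its regret against oblivious environments is $\widetilde O((d+M)\sigma^2/\gamma)$.
- **A separation between environment classes.** Under the same restrictions, the adaptive environments allowed in [1] have minimax regret $\widetilde\Theta(dM\sigma^2/\gamma)$.

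## II. Related Work

For $k=1$, Allesiardo et al. [2] analyze randomized elimination with a fixed best arm and a positive average gap. The closest result is due to Suk [3], building on Suk and Kpotufe [4]. When a safe arm exists, he attains the sum of the stationary logarithmic bounds over all stationary pieces, which is $\widetilde O(dM/\gamma)$ for $M$ pieces. He also gives a refined bound, based on dropping an arm once its regret on an interval $I$ reaches about $\sqrt{d|I|}$. Widely spaced phases somewhat shorter than $d/\gamma^2$ never trigger that rule. In our model we replace the product $dM$ by the sum $d+M$, and we find the rate for every $k$.

Rejwan and Mansour [5] treat stationary top-k bandits by accepting and rejecting items, which they measure in groups of size $2k$. We use both ideas. Adversarial algorithms give $\widetilde O(\sigma\sqrt{\kappa dT})$ regret [6], which is nearly optimal without gaps [7], [8]. Best-of-both-worlds guarantees [9] can count tied rounds as corruption, but then grow with the square root of their total duration.

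Our lower bounds borrow the common loss shift of [7], [8]. Always-good items, stopping a learner that omits them too often, and switching an item off after a fixed number of plays all appear in [6]. Hiding a signal at a random location is classical in sparse detection [10]. Castro and Tánczos [11] study adaptive detection of a moving support. Here the support is fixed and its visibility changes.

## III. Results Overview

Fix $d\ge2$ and $1\le k\le d-1$. This section gives the model, the theorems, and the tools used in the proofs. The symbols $c,C$ and $O(\cdot),\Omega(\cdot)$ involve only universal constants.

### A. Timing model and regularity

In round $t$ the learner plays $a_t\in\{0,1\}^d$ with $k$ ones and observes $y_t=\langle\theta_t,a_t\rangle+\eta_t$.

**Assumption 1 (Regularity).** The vector $\theta_t$ is chosen before $a_t$, and $\|\theta_t\|_\infty\le B_\theta$. The noise satisfies $|\eta_t|\le B_\eta$ and has mean zero given the past, $\theta_t$ and $a_t$.

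Hence $|y_t|\le\sigma:=kB_\theta+B_\eta$. A general environment of this kind is called *adaptive*. It is *oblivious* if $\theta_1,\dots,\theta_T$ are fixed in advance and the conditional law of $\eta_t$ depends only on $(t,a_t)$.

### B. Stable optimum, ties and phases

For a $k$-set $S^\star$, a *cross pair* $(i,j)$ consists of an *outside* item $i\notin S^\star$ and an *inside* item $j\in S^\star$. Put $\Delta_t(i,j)=\theta_{t,i}-\theta_{t,j}$, and fix $0<\gamma\le2B_\theta$.

**Assumption 2 (Stable optimum with exact ties).** There is a fixed $S^\star$ such that $\Delta_t(i,j)\in\{0\}\cup[\gamma,\infty)$ for all $t$ and all cross pairs.

**Assumption 3 (Phases).** The rounds split into at most $M$ intervals, on each of which the set of cross pairs with $\Delta_t(i,j)=0$ is constant.

Equivalently, the family of optimal subsets is constant on each phase. The losses and the nonzero gaps may change in every round. The regret is $R_T=\sum_t\langle\theta_t,a_t-\mathbf 1_{S^\star}\rangle$.

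### C. Main results

Define
$$\Psi:=d+\sqrt{\kappa dM}+M\min\{\kappa,\sqrt d\},\qquad T_0:=dM^2\sigma^2/\gamma^2,$$
together with $L:=20\log(2dT)$ and $L_0:=20\log(2dT_0)$. All environments below satisfy Assumptions 1–3.

**Theorem 1 (Lower bounds).** *Suppose $T\ge T_0$ and $\gamma\le\min\{B_\theta/2,\ \sigma/(2000L_0^2)\}$. For every learner, even one that knows all parameters, there are an oblivious and an adaptive environment in which, respectively,*
$$\mathbb E[R_T]\ge\frac{c}{L_0^4}\,\frac{\sigma^2}{\gamma}\,\Psi,\qquad \mathbb E[R_T]\ge\frac{c}{L_0^2}\,\frac{\sigma^2}{\gamma}\,dM.$$

**Theorem 2 (Upper bounds).** *For every $T$, Algorithm 1 has $\mathbb E[R_T]\le CL^7\sigma^2\Psi/\gamma$ in every oblivious environment. Algorithm 2 has $\mathbb E[R_T]\le CL^2\sigma^2dM/\gamma$ in every adaptive environment. Both run in time polynomial in $d$ and $T$, and use only $d,k,\sigma,T$.*

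**Remark 1.** If $\kappa\le\sqrt d$, then $\Psi\asymp d+\kappa M$. If $\kappa>\sqrt d$, there are three regimes.

| Number of phases | Order of $\Psi$ |
|---|---|
| $M\le d/\kappa$ | $d$ |
| $d/\kappa\le M\le\kappa$ | $\sqrt{\kappa dM}$ |
| $M\ge\kappa$ | $M\sqrt d$ |

**Remark 2.** Theorem 1 allows $B_\eta=0$. Its environments have no ties after round $T_0$. They therefore also satisfy the prefix-separation condition of [1], with average gap $\gamma$ and slack $\gamma T_0$, along any exploration schedule.

### D. Pairwise signal and pruning

The first lemma is a form of [1, Lemma 3].

**Lemma 1 (Pairwise signal).** *If the conditional law of $a_t$ is invariant under exchanging items $i$ and $j$, then, conditionally on the past and $\theta_t$,*
$$\mathbb E[(a_{t,i}-a_{t,j})y_t]=\mathbb P(a_{t,i}=1,a_{t,j}=0)\,(\theta_{t,i}-\theta_{t,j}).$$

*Proof.* The noise contributes zero. By symmetry, so does every coordinate other than $i$ and $j$. Those two coordinates give the stated expression. □

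Suppose $r$ items remain to be chosen from $n$ *active* items, with $0<r<n$. Given scores with order statistics $z_{(1)}\le\dots\le z_{(n)}$, to *prune* is to reject every $i$ with $z_i>z_{(r)}+1$ and accept every $j$ with $z_j<z_{(r+1)}-1$.

**Lemma 2 (Pruning).** *Any two survivors have scores within $2$ of each other. If exactly $r$ active items are inside, and $z_j\le z_i+1$ for all active cross pairs, then every decision is correct.*

*Proof.* Survivors have scores in $[z_{(r+1)}-1,z_{(r)}+1]$. Suppose an inside item $j$ is rejected. The $r$ lowest scores then include an outside item $i$, and $z_i\le z_{(r)}<z_j-1$, a contradiction. Acceptance is symmetric. □

### E. Concentration

Let $X$ be a sum of adapted terms and $\mu$ the sum of their conditional means. Each of the following fails with probability at most $2e^{-L}$.

- **(C1)** For $m$ terms in $[-b,b]$, we have $|X-\mu|\le b\sqrt{2mL}$ (Azuma–Hoeffding [12]).
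- **(C2)** For terms in $[-b,b]$ whose conditional variances sum to at most $v$, we have $|X-\mu|\le\sqrt{2vL}+\frac43bL$ (Freedman [13]).
- **(C3)** For terms in $[0,1]$ and fixed $\epsilon\in(0,1]$, all partial sums satisfy $e^{-\epsilon}\mu-L/\epsilon\le X\le e^\epsilon\mu+L/\epsilon$.

Bound (C3) follows from Ville's inequality for the supermartingales $\exp(\pm\epsilon X-(e^{\pm\epsilon}-1)\mu)$.

## IV. Lower Bounds

Symbols introduced in this section are local to it. Put
$$\nu=\frac{\sigma}{6\sqrt{L_0}},\qquad\delta=\frac\gamma\nu,\qquad V=\Big\lfloor\frac1{1000\,\delta^2L_0}\Big\rfloor.$$
The hypotheses of Theorem 1 give $V\ge32L_0^2$, $V\asymp\sigma^2/(\gamma L_0)^2$ and $1000V\le\sigma^2/\gamma^2$.

### A. Reduction to a Gaussian game

Fix $1\le m\le\kappa$. Declare $\kappa-m$ items to be *anchors*, and call the other $n=d-\kappa+m$ items *free*. Note that $n\ge\max\{2m,d/2\}$. A uniformly random set $X$ of $m$ free items is *hidden*. In each round some hidden items are *lit*. Anchors and lit items have $\mu_{t,i}=-\gamma$, and all others have $\mu_{t,i}=0$.

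The game lasts $T_1\le T_0$ rounds. The learner selects $\kappa$ items and observes $\langle\mu_t,a_t\rangle+\nu g_t$, with independent standard normal $g_t$. If it omits $e_t$ anchors and $h_t$ lit items, its regret in that round is $\gamma(e_t+h_t)$.

**Lemma 3 (Reduction).** *Suppose $\sum_th_t\le Q$ always. Suppose also that every deterministic learner that always obeys $\sum_te_t\le Q/2$ has $\mathbb E\sum_th_t\ge x$, where $x\ge1/200$. Then every learner has expected regret at least $\gamma x/4$ in some environment satisfying Assumptions 1–2. Its ties are determined by the lit set, with all hidden items lit after round $T_1$. It is oblivious if the lighting ignores the actions.*

*Proof.* Take any learner for the game and fix its random bits. Follow it until its next action would make $\sum e_t$ exceed $Q/2$, and play all anchors from then on. If this switch occurs, the original learner has paid at least $\gamma Q/2$. Otherwise the two learners coincide. So the original learner has expected regret at least $\gamma x/2$.

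To realize the game when $k=\kappa$, start from $\theta_t=\mu_t$. When $k>d/2$, start from $\theta_t=-\mu_t+k^{-1}\langle\mu_t,\mathbf1\rangle\mathbf1$. Then $\langle\theta_t,a\rangle=\langle\mu_t,\mathbf1-a\rangle$, so the game is played on complements. In both cases $\|\theta_t\|_\infty\le\gamma\le B_\theta/2$, and all cross gaps are $0$ or $\gamma$.

Let $\tilde g_t$ be $\nu g_t$ clipped to $[-\sigma/4,\sigma/4]$. If $B_\eta\ge\sigma/2$, set $\eta_t=\tilde g_t$. Otherwise $kB_\theta\ge\sigma/2$. In that case set $\eta_t=0$ and add $\tilde g_t/k$, drawn in advance, to every coordinate of $\theta_t$. This shift has size at most $B_\theta/2$.

Clipping occurs during the game with probability at most $2T_0e^{-L_0}$. It changes the expected regret by at most $2d\gamma T_0^2e^{-L_0}\le\gamma x/4$. Later rounds have nonnegative regret. Finally, some realization of the environment's advance choices attains at least the average. □

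**Lemma 4 (Likelihood ratios).** *Let $\mathbb P_0$ be a reference law for the game. Let $o_t\ge0$ be determined before the noise of round $t$, with $\sum_to_t^2\le V$. The likelihood ratio $W$ for lowering the observation means by $\gamma o_t$ satisfies $\mathbb E_0W=1$ and*
$$\mathbb E_0W^2\le2,\qquad\mathbb P_0(W\notin[\tfrac12,2])\le e^{-L_0},\qquad\mathbb E_0[W^2;W>2]\le e^{-L_0}.$$
*These bounds also hold conditionally on the history before the rounds concerned.*

*Proof.* We have $W=\exp(-\delta\sum o_tg_t-\frac12\delta^2\sum o_t^2)$. Thus $W^x$ is a mean-one exponential martingale multiplied by $\exp(\frac12x(x-1)\delta^2\sum o_t^2)$. The case $x=2$ gives the first bound. The cases $x=\pm4L_0$ give $\mathbb E_0W^x\le e^{L_0/100}$. The other two quantities are therefore at most $4\cdot2^{-4L_0}e^{L_0/100}\le e^{-L_0}$. □

### B. Items that leave a tie independently

An item that is lit in a random fraction $\pi$ of many short pieces is as hard to find as an item with gap $\pi\gamma$.

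**Lemma 5 (Independent lighting).** *Let $m=\lceil\kappa/2\rceil$. Use $J$ consecutive pieces of length $V$, so that $T_1=JV$ and $Q=mT_1$. Light each hidden item in each piece independently with probability $\pi\in(0,\frac12]\cup\{1\}$, where $\pi^2J\le d/m$. Every deterministic learner with $\sum e_t\le Q/2$ has*
$$\mathbb E\sum_th_t\ge m\pi JV/160.$$

*Proof.* Label the hidden items at random. Condition on all but one of them and on their lighting. The remaining item $x$ is uniform among $d-\kappa+1\ge\max\{2m,d/2\}$ free items. Let $O$ be the number of times it is played. Let $\mathbb P_0$ be the law under which it is never lit.

*Step 1 (plays under the reference law).* Under $\mathbb P_0$ the transcript is independent of $x$. Free items are played at most $\frac32mT_1$ times in total. Hence
$$\mathbb E_0O\le\min\{3/4,\ 3m/d\}\,T_1.$$

*Step 2 (divergence).* Let $W_s$ be the likelihood ratio for lighting $x$ in piece $s$. The true law $\mathbb P$ of $x$ and the transcript has density $\prod_s(1+\pi(W_s-1))$ with respect to $\mathbb P_0$. Write $W_{s,t-1}$ for the ratio accumulated in piece $s$ before round $t$. Lemma 4 gives
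$$\mathbb E_0(W_s-1)^2=\sum_{t\in s}\mathbb E_0\big[W_{s,t-1}^2(e^{\delta^2a_{t,x}}-1)\big]\le2\delta^2\sum_{t\in s}\big(4\,\mathbb E_0a_{t,x}+e^{-L_0}\big).$$
For $\pi\le\frac12$, use $-\log(1+u)\le-u+u^2$, valid for $u\ge-\frac12$. This yields
$$\mathrm{KL}(\mathbb P_0\|\mathbb P)\le\pi^2\sum_s\mathbb E_0(W_s-1)^2\le26\,\delta^2V\,\frac{\pi^2Jm}{d}\le0.0013.$$
For $\pi=1$ the divergence equals $\delta^2\mathbb E_0O/2$ and obeys the same bound. By Pinsker's inequality, the total variation distance is below $0.03$.

*Step 3 (missed rounds).* Let $G$ be the event that $O\le\frac78T_1$ and all $W_s\ge\frac12$. Markov's inequality and Lemma 4 give $\mathbb P_0(G)\ge\frac17-Je^{-L_0}$. Hence $\mathbb P(G)\ge\frac1{10}$.

Given $x$ and the transcript, $x$ is lit in piece $s$ with probability $\pi W_s/(1-\pi+\pi W_s)$. On $G$ this is at least $\pi/2$. So the expected number of rounds in which $x$ is lit and omitted is at least $\frac1{10}\cdot\frac\pi2\cdot\frac{T_1}8$. Sum over the $m$ hidden items. □

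### C. Items that leave a tie together

A choice of $m\le\sqrt d$ free items typically contains $O(1)$ hidden ones. Lighting all hidden items then costs the learner about $m\gamma$ per round, but moves its observation by only $O(\gamma)$. We repeat this in windows that the learner cannot locate.

Use $J$ consecutive *stretches*, each divided into $N=1000mJ$ *slots* of length $\lambda$. In each stretch, one independent uniform slot is a *window*. Nothing is lit outside windows. There are two versions.

- **Oblivious.** Take $m=\min\{\kappa,\lfloor\sqrt d\rfloor\}$ and $\lambda=\lfloor V/(32L_0^2)\rfloor$. All hidden items are lit throughout each window.
- **Adaptive.** Take $m=1$ and $\lambda=\lfloor n/2\rfloor V$. In each window, the hidden item is lit until it has been played $V$ times there.

Here $T_1=JN\lambda$ and $Q=mJ\lambda$.

**Lemma 6 (Joint lighting).** *In both versions, every deterministic learner with $\sum e_t\le Q/2$ has $\mathbb E\sum_th_t\ge Q/100$.*

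*Proof.* Let $o_t$ be the number of hidden items played in round $t$. Let $\mathbb P_0$ be the law with nothing lit.

*Step 1 (a censored game).* Within each slot, set $\tilde o_t=o_t$ while the running sum of $o_t^2$, including round $t$, is at most $V$. Set $\tilde o_t=0$ afterwards. Call a slot *cut* if its sum exceeds $V$. Let $\widetilde{\mathbb P}$ be the law under which a window lowers the observation means by $\gamma\tilde o_t$.

In the adaptive version, $\widetilde{\mathbb P}$ is the true law. In the oblivious version, it agrees with the true law on the event that no window is cut.

*Step 2 (the windows stay hidden).* Let $W_u$ be the censored likelihood ratio of slot $u$, and let $\overline W_s$ be its average over stretch $s$. Under $\widetilde{\mathbb P}$, the pair consisting of $X$ and the transcript has density $\prod_s\overline W_s$.

Under $\mathbb P_0$, the variables $W_u-1$ are martingale differences with conditional variance at most $1$. Hence $\overline W_s$ has conditional second moment at most $1+1/N$. The $\chi^2$-divergence between the two laws of the pair is therefore at most $e^{J/N}-1$. Their total variation distance is below $0.02$.

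*Step 3 (a likely event).* Let $G$ be the event that:

1. every $W_u$ lies in $[\frac12,2]$;
2. $\sum_to_t\le\frac85m^2T_1/n$;
3. $o_t\le2L_0+4e_t/m$ for every $t$.

Under $\mathbb P_0$, the set $X$ is independent of the transcript. Given the transcript, $o_t$ is hypergeometric with mean $m(m+e_t)/n\le2+2e_t/m$, because $m^2\le d\le2n$.

Since $\sum e_t\le mT_1/(2N)$, Markov's inequality gives condition 2 probability at least $\frac13$. A hypergeometric variable satisfies $\mathbb Ee^{o}\le e^{(e-1)\mathbb Eo}$ [12], so condition 3 fails with probability at most $T_0e^{-L_0}$. Lemma 4 gives the same bound for condition 1. By Step 2, $\widetilde{\mathbb P}(G)\ge\frac14$.

Given $X$ and the transcript, slot $u$ of stretch $s$ is a window with probability $W_u/(N\overline W_s)$. On $G$ this lies in $[\frac1{4N},\frac4N]$.

*Step 4 (oblivious version).* Condition on $X$ and the transcript, and suppose $G$ holds. Since $n\ge2m$, we have $\sum_t(m-o_t)\ge mT_1/5$. The conditional expectation of $\sum h_t$ is thus at least $mT_1/(20N)=Q/20$.

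By condition 3, either $o_t\le4L_0$ or $o_t\le8e_t/m$. As $o_t\le m$, this gives $o_t^2\le16L_0^2+8e_t$. A cut slot therefore has $\sum e_t>V/16\ge\lambda$, so at most $mJ$ slots are cut. The conditional probability that some window is cut is at most $4mJ/N=1/250$.

Discard that event and use $\sum h_t\le Q$. Under the true law,
$$\mathbb E\sum_th_t\ge\tfrac14\big(\tfrac1{20}-\tfrac1{250}\big)Q\ge Q/100.$$

*Step 5 (adaptive version).* Let $O_u$ count the plays of the hidden item in slot $u$. If $u$ is a window, it contributes at least $\max\{0,\lambda-\frac n2O_u\}$ to $\sum h_t$. Indeed, the contribution is $\lambda-O_u$ when $O_u<V$, and the claimed bound is zero otherwise.

By condition 2, these bounds sum over all slots to at least $T_1/5$ on $G$. Hence $\mathbb E\sum h_t\ge\frac14\cdot\frac1{4N}\cdot\frac{T_1}5=Q/80$. □

### D. Proof of Theorem 1

We apply Lemma 3 to three choices of parameters. Each has $T_1\le T_0$, because $1000V\le\sigma^2/\gamma^2$ and $m\lambda\le dV$.

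*The term $d$.* Use Lemma 5 with $\pi=1$ and $J=\lfloor d/m\rfloor$. There is one phase, and the regret is $\Omega(\gamma Vd)$.

*The term $\sqrt{\kappa dM}$.* If $M-1\ge4d/m$, use Lemma 5 with $J=M-1$ and $\pi=\sqrt{d/(mJ)}$. There are at most $M$ phases, and the regret is $\Omega(\gamma V\sqrt{\kappa dM})$. Otherwise $\sqrt{\kappa dM}=O(d)$ and the first case suffices.

*The terms linear in $M$.* If $M\ge4$, use Lemma 6 with $J=\lfloor(M-2)/2\rfloor$. There are at most $2J+2\le M$ phases. The regret is $\Omega(\gamma VM\min\{\kappa,\sqrt d\}/L_0^2)$ in the oblivious version and $\Omega(\gamma VdM)$ in the adaptive version. For $M\le3$ the first case suffices.

Take the largest bound and substitute $V\asymp\sigma^2/(\gamma L_0)^2$. □

## V. Algorithms

Both algorithms keep an active set $U$ of size $n$ and a number $r$ of open slots. Initially $U=[d]$ and $r=k$. Accepted items are always played, and rejected items never are. Once $r\in\{0,n\}$, the action is locked in.

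### A. Epochs

An epoch starts from values $(U_0,n_0,r_0)$. It ends after the first round that leaves $r\le r_0/2$ or $n-r\le(n_0-r_0)/2$. All statistics are then discarded. There are at most $2\log_2d$ epochs.

Put $q=\min\{r_0,n_0-r_0\}\le\kappa$. During the epoch, $n\ge n_0/2$, $\min\{r,n-r\}\ge\lceil q/2\rceil$, and
$$\frac{qn_0}8\le r(n-r)\le qn_0,\qquad\frac q{8n_0}\le\alpha_t:=\frac{r(n-r)}{n(n-1)}\le\frac{2q}{n_0}.\tag{1}$$

*Uniform play* fills the open slots with a uniform $r$-subset of $U$. Its coefficient in Lemma 1 is $\alpha_t$, and $(a_{t,i}-a_{t,j})y_t$ has second moment at most $2\alpha_t\sigma^2$. By (C2), a confidence radius for the sum of at most $m$ such terms is
$$v(m):=3\sigma\big(\sqrt{qmL/n_0}+L\big).$$

### B. Blocks and panels

For each *scale* $\ell\in\{1,2,4,\dots,2^{\lceil\log_2T\rceil}\}$, divide the epoch into consecutive blocks of length $\ell$. A block is *complete* if all its rounds occur in the epoch. For such a block $b$, let $U_b$ be the set active during its last round, and put
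$$D_b(i,j)=\sum_{t\in b}(\theta_{t,i}-\theta_{t,j}).$$
Each scale runs four tasks. Let $K=O(L)$ be the total number of tasks, and define
$$\epsilon=\tfrac1{30},\quad A=\frac{2L}{\epsilon^2},\quad w_\ell=6K\sigma\sqrt{\ell L},\quad H_\ell=\frac{Lw_\ell}\epsilon,\quad\phi_\ell(x)=\min\{1,e^{\epsilon x/w_\ell-L}\}.$$

A *panel* is a uniformly random list of $2\lceil q/2\rceil$ distinct items of $U_0$, divided into consecutive disjoint *couples*. To *play a panel* that has $m$ active members, choose $\lfloor m/2\rfloor$ of them uniformly. Fill the other open slots uniformly from the active items outside the panel. This is feasible because $\min\{r,n-r\}\ge\lceil q/2\rceil$.

For two active members, the coefficient in Lemma 1 is a known number $\beta_t\ge\frac14$. A task that plays a panel in block $b$ forms the estimates
$$\widehat D_b(i,j)=K\sum_{t\in b\text{ assigned to the task}}(a_{t,i}-a_{t,j})\,y_t/\beta_t$$
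for distinct panel members in $U_b$. We set $\widehat D_b(i,i)=0$.

### C. The two procedures

**Algorithm 1 (Panel elimination).** Assign each round independently to a uniformly random task. The tasks of scale $\ell$ are as follows. Prunings due after the same round are performed in a fixed order.

1. **Tournament.** Play a new panel in each block $b$. When the block ends, consider every couple $\{i,j\}\subset U_b$ in both orders. Add $\phi_\ell(\widehat D_b(i,j))$ to the defeat tally $\widehat\Lambda_i^+$ and to the win tally $\widehat\Lambda_j^-$. Then prune with each of the two scores $\pm\log(\widehat\Lambda^\pm+A)/(4\epsilon)$.

2. **Screen.** Play a new panel in each block $b$. When the block ends, the *reference* $o$ is the first panel member in $U_b$, if there is one. A member $i\in U_b$ *passes* if $|\widehat D_b(i,o)|\le3H_\ell$. A couple passes if both members do.

3. **Probe.** In block 1, play uniformly. In block $b\ge2$, take the panel screened in block $b-1$ and order each couple by a fresh fair coin. In each assigned round, draw a fair sign $\zeta_t$ and choose the action as follows.
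   - From every passing couple with both members active, play the first member if $\zeta_t=1$ and the second otherwise.
   - From every other couple with both members active, play one member chosen by an independent fair coin.
   - Fill the remaining slots uniformly from the active items outside these couples.

   When the block ends, *flag* it if $|2K\sum\zeta_ty_t|>w_\ell$, summing over its probe rounds.

4. **Sample.** Play uniformly. After the $F$-th flagged block, prune with scores $\sum a_{t,i}y_t/v(F\ell)$. The sum runs over the sample rounds of all flagged blocks.

The tournament handles gaps that are visible within one block. The probe detects many smaller gaps through their random signed sum. The screen keeps a long phase from filling the sample pool with blocks that carry little signal.

**Algorithm 2 (Interval elimination).** Always play uniformly. After each round, and for each interval $I$ of the epoch ending at that round, prune with scores $\sum_{t\in I}a_{t,i}y_t/v(|I|)$.

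## VI. Regret Analysis

Sections A–D concern Algorithm 1 in an oblivious environment. For the analysis, we stop the run at its first wrong decision. We fix an epoch and condition on the history before it.

### A. Independence and the good event

The panel, actions and feedback of a task in one block affect nothing else until that block ends. A screen and its probe likewise affect nothing else until the probe's block ends. Because the environment is oblivious, this has three consequences.

- Until its data are used, a panel is independent of the task assignments, the active sets and the other tasks' data.
- The sample rounds of a block may be revealed after its flag, without changing their conditional law.
- Given the active and accepted sets, every action is distributed as uniform play. Indeed, averaging over the panel and the couple orders makes its law invariant under permutations of $U$.

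Uniform play has expected regret $\frac1n\sum\Delta_t(i,j)$, summed over active cross pairs. It therefore suffices to bound the expectation of
$$R:=\frac2{n_0}\sum_{(i,j)\text{ cross}}\ \sum_{t:\ i,j\text{ active}}\Delta_t(i,j).\tag{2}$$

A given pair of items is a couple with probability $p=\lceil q/2\rceil/\binom{n_0}2$, and $q/n_0^2\le p\le2/n_0$. For $i\in U_b$ define
$$\lambda_b^\pm(i)=p\sum_{l\in U_b\setminus\{i\}}\phi_\ell(\pm D_b(i,l))\le1.$$
Let $\Lambda_i^\pm$ be the running sums of these quantities over blocks.

Let $\mathcal E$ be the event that the following hold at every scale and every complete block.

- **(E1)** Every estimate satisfies $|\widehat D_b-D_b|\le w_\ell$.
- **(E2)** The probe statistic $2K\sum\zeta_ty_t$ is within $w_\ell$ of $P_b:=\sum_eD_b'(e)$. The sum is over passing ordered couples $e=(i,j)$, and $D_b'(e)$ sums $\theta_{t,i}-\theta_{t,j}$ over the rounds of $b$ in which both are active.
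- **(E3)** For all $i\in U_b$, $|\log(\widehat\Lambda_i^\pm+A)-\log(\Lambda_i^\pm+A)|\le2\epsilon$.
- **(E4)** After $F$ flags, the pooled sum of $(a_{t,i}-a_{t,j})y_t-\alpha_t\Delta_t(i,j)$ has absolute value at most $v(F\ell)$, for every active cross pair.
- **(E5)** For every cross pair, $D_b\le2K\big(\sum_{t\in b\text{ sample}}\Delta_t+60B_\theta L\big)$.

**Lemma 7 (Good event).** *We have $\mathbb P(\mathcal E^c)\le(2dT)^{-10}$, and on $\mathcal E$ all decisions are correct.*

*Proof.* Conditions (E1) and (E2) follow from (C1), with terms bounded by $4K\sigma$. Condition (E4) follows from (C2). Condition (E5) follows from (C3), with terms $\mathbf 1\{t\text{ sample}\}\Delta_t/(2B_\theta)$.

For (E3), first form the tallies with $D_b$ in place of $\widehat D_b$. By independence of the panel, their increments have conditional means $\lambda_b^\pm(i)$. Since $L/\epsilon=\epsilon A/2$, bound (C3) gives (E3) for these tallies with error $\epsilon$. By (E1), returning to $\widehat D_b$ changes each increment by a factor in $[e^{-\epsilon},e^\epsilon]$. A union bound gives the stated probability.

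Now take an active cross pair $(i,j)$. We have $D_b(i,l)\ge D_b(j,l)$ and $D_b(i,j)\ge D_b(j,i)$. Since $\phi_\ell$ is nondecreasing, $\Lambda_j^+\le\Lambda_i^+$ and $\Lambda_j^-\ge\Lambda_i^-$. By (E3), both tournament scores satisfy the hypothesis of Lemma 2. By (E4), so does the sample score. □

### B. Visible gaps are used up quickly

Call a cross pair *loud* in a complete block $b$ of scale $\ell$ if it lies in $U_b$ and $D_b(i,j)\ge H_\ell$. Let $N_b$ be the number of loud pairs. The next bound does not depend on $M$.

**Lemma 8 (Total number of loud pairs).** *On $\mathcal E$, at each scale, $\sum_bN_b=O(n_0^2L)$.*

*Proof.* *Step 1 (one pair).* Suppose a cross pair survives a tournament pruning. Lemma 2 and (E3), together with $e^{12\epsilon}<\frac32$, give
$$\Lambda_i^+\le\tfrac32\Lambda_j^++\tfrac A2,\qquad\Lambda_j^-\le\tfrac32\Lambda_i^-+\tfrac A2.$$
The pair survives every block with $i,j\in U_b$, except possibly the last. Therefore
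$$\sum_{b:\ i,j\in U_b}\Big[\lambda_b^+(i)+\lambda_b^-(j)-\tfrac32\lambda_b^+(j)-\tfrac32\lambda_b^-(i)\Big]\le A+2.\tag{3}$$

*Step 2 (one block).* Suppose $U_b$ has $r$ inside and $u=n-r$ outside items. Sum $\phi_\ell(D_b(\cdot,\cdot))$ over ordered pairs of distinct items, according to type. Write $X_b$ for the outside–inside sum, $X_b'$ for inside–outside, $Y_{\rm in}$ for inside–inside, and $Y_{\rm out}$ for outside–outside.

For outside $i,i'$ and inside $j$, we have $D_b(i,i')\le D_b(i,j)$. Summing gives $rY_{\rm out}\le uX_b$. Symmetrically, $uY_{\rm in}\le rX_b$. The bracket in (3), summed over the cross pairs of $U_b$, equals
$$p\Big[nX_b-\tfrac12(rY_{\rm out}+uY_{\rm in})-\tfrac32nX_b'\Big]\ge\frac{pn}2(X_b-3X_b').$$

*Step 3 (summation).* We have $q/(2n_0)\le pn\le2$ and $\sum_bX_b'\le Td^2e^{-L}\le1$. There are at most $qn_0$ cross pairs. Summing (3) over them gives
$$\frac q{4n_0}\sum_bX_b\le qn_0(A+2)+3.$$
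Finally, $N_b\le X_b$, because $\phi_\ell=1$ on $[H_\ell,\infty)$. □

### C. Reduction to blocks near phase changes

From now on, $\ell$ is the smallest scale with $\gamma\ell>5H_\ell$. If there is none, it is the largest scale. Write $H=H_\ell$ and $w=w_\ell$. Since $\gamma\le2\sigma$, in either case
$$H=O(L^5\sigma^2/\gamma).\tag{4}$$

A complete block $b\ge2$ of this scale is *clean* if blocks $b-1$ and $b$ lie in one phase. All other complete blocks are *dirty*, and there are at most $2M$ of them. If a clean block exists, then $\ell<T$, so $\gamma\ell>5H$. Define
$$\rho_b=\frac1{n_0}\sum_{\text{cross pairs in }U_b}\min\{D_b(i,j),H\}\le qH.$$

**Lemma 9 (Decomposition).** *On $\mathcal E$, $R\le O(n_0LH)+2\sum_{b\text{ dirty}}\rho_b$.*

*Proof.* A cross pair is active on an initial segment of the epoch. Partition this segment into blocks of scale $\ell$ and at most one block of each smaller scale. Repeatedly halve every block in which the pair is loud. The process stops, because $\Delta_t\le2\sigma<H_1$.

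A final piece created by halving a loud block of scale $\ell'$ contributes less than $H_{\ell'}$, and each loud block creates at most two final pieces. An original block of scale $\ell'$ that was never halved contributes $\min\{D_b,H_{\ell'}\}$.

Sum over pairs, using Lemma 8 and $\sum_{\ell'\le\ell}H_{\ell'}\le4H$. This gives $R\le O(n_0LH)+2\sum_b\rho_b$. In a clean block, every cross pair of $U_b$ has $D_b=0$ or is loud, so $\rho_b\le HN_b/n_0$. Lemma 8 bounds the sum of these terms too. □

This already gives $R=O(H(dL+\kappa M))$. The other three tasks improve the bound when $\kappa>\sqrt d$.

### D. Flagged blocks

Let $f_b$ be the fraction of cross pairs of $U_b$ that are loud. By (1) and Lemma 8,
$$f_b\le\frac{8N_b}{qn_0},\qquad\text{and}\qquad\sum_bf_b=O(n_0L/q)\ \text{ on }\mathcal E.\tag{5}$$

Fix a complete block $b\ge2$. Choose a level $z$ that weakly separates the inside from the outside loss sums over block $b-1$. An item of $U_{b-1}$ is *far* if its sum is at distance at least $H$ from $z$, and *near* otherwise.

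Every cross pair of $U_{b-1}$ containing a far item is loud in block $b-1$. Hence at most a fraction $f_{b-1}$ of the items of $U_{b-1}$ are far. Let $g_b$ be the part of $\rho_b$ contributed by pairs of near items. Then
$$\rho_b\le g_b+HN_{b-1}/n_0.\tag{6}$$

Let $\mathcal G_b$ contain everything up to the prunings that follow block $b$, except the panel and data of its probe and of the preceding screen. Put $\pi_b=\mathbb P(\{b\text{ flagged}\}\cap\mathcal E\mid\mathcal G_b)$.

**Lemma 10 (Selectivity of the probe).**

*(a) If $b$ is clean, then $\pi_b\le f_{b-1}$.*

*(b) If $g_b\ge H\sqrt{n_0}$, then $\pi_b\ge\frac1{336}-f_{b-1}-\mathbb P(\mathcal E^c\mid\mathcal G_b)$.*

*Proof.* Condition on $\mathcal G_b$. When the reference exists, it is uniform on $U_{b-1}$. It is therefore far with probability at most $f_{b-1}$. Suppose it is near and $\mathcal E$ holds. By (E1), all near panel members pass, and every passing item has its sum within $5H$ of $z$.

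(a) If no cross pair of $U_{b-1}$ is tied in this phase, then $f_{b-1}=1$ and there is nothing to prove. Otherwise, some cross pair has a common loss $c_t$ throughout both blocks, and $z=\sum_{t\in b-1}c_t$.

By Assumptions 2–3, each item either has loss $c_t$ throughout both blocks, or stays at least $\gamma$ away from $c_t$ on one fixed side. Since $\gamma\ell>5H$, only items of the first kind pass when the reference is near and $\mathcal E$ holds. Then $P_b=0$. This also holds when there is no reference. By (E2), the block is not flagged.

(b) For each cross pair $e$ of near items in $U_b$, put $x_e=\min\{D_b(e)/H,1\}$. Let $Y$ be the sum of $x_e^2$ over those pairs that are couples. By Cauchy–Schwarz,
$$\mathbb EY=p\sum_ex_e^2\ge\frac q{n_0^2}\cdot\frac{(n_0g_b/H)^2}{qn_0}\ge1.$$
Two distinct intersecting pairs are never both couples. Two disjoint pairs are both couples with probability at most $p^2\binom{n_0}2/\binom{n_0-2}2\le6p^2$. Hence $\mathbb EY^2\le\mathbb EY+6(\mathbb EY)^2\le7(\mathbb EY)^2$. The Paley–Zygmund inequality gives $\mathbb P(Y\ge\frac12)\ge\frac1{28}$.

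Given also the panel and the screen data, $P_b$ is a sum with independent fair signs. Its fourth moment is at most three times the square of its second moment. Paley–Zygmund therefore gives $P_b^2\ge\frac12\sum_eD_b'(e)^2$ with conditional probability at least $\frac1{12}$.

Both events occur with probability at least $\frac1{336}$. If in addition $\mathcal E$ holds and the reference is near, then all couples counted in $Y$ pass. In that case $|P_b|\ge H/2>2w$, and (E2) forces a flag. □

**Lemma 11 (Cost of dirty blocks).**
$$\mathbb E\sum_{b\text{ dirty}}\rho_b=O\Big(H\big(n_0L+M\sqrt{n_0}+\sqrt{qn_0M}\big)\Big).$$

*Proof.* Let $F$ be the total number of flags at scale $\ell$.

*Step 1 (size of the pool).* Lemma 10(a), bound (5) and Lemma 7 give
$$\mathbb EF\le2M+O(n_0L/q).$$

*Step 2 (regret in the pool).* Work on $\mathcal E$ and fix a cross pair. Set aside the last block for which it lies in $U_b$. That block contributes at most $H$. The pair survives the prunings after all earlier flagged blocks. By Lemma 2 and (E4), $\sum\alpha_t\Delta_t\le3v(F\ell)$ over their sample rounds. Using (1) and (E5),
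$$\sum_{\substack{b\text{ dirty, flagged}\\ i,j\in U_b}}\min\{D_b(i,j),H\}\le H+\frac{48Kn_0}q\,v(F\ell)+240MKB_\theta L.$$
Sum over at most $qn_0$ pairs, divide by $n_0$, and use $qB_\theta\le\sigma$. This gives
$$\sum_{b\text{ dirty, flagged}}\rho_b=O\big(H(n_0+M+\sqrt{qn_0F})\big).$$
By Step 1 and Jensen's inequality,
$$\mathbb E\sum_{b\ge2\text{ dirty}}g_b\pi_b=O\big(H(n_0L+M+\sqrt{qn_0M})\big).\tag{7}$$

*Step 3 (all dirty blocks).* Lemma 10(b) and $g_b\le qH$ imply, for every $b\ge2$,
$$g_b\le H\sqrt{n_0}+336\Big[g_b\pi_b+qHf_{b-1}+qH\,\mathbb P(\mathcal E^c\mid\mathcal G_b)\Big].$$
Insert this into (6), sum over dirty blocks, and take expectations. The resulting terms are bounded by (7), (5), Lemma 7 and Lemma 8. Block 1 adds at most $qH$. □

### E. Proof of Theorem 2

*Oblivious environments.* Combine Lemma 9 with Lemma 11 and with the direct bound $\sum_{b\text{ dirty}}\rho_b\le2MqH$. The expected regret of an epoch is
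$$O\Big(H\big(dL+\min\{\kappa M,\ M\sqrt d+\sqrt{\kappa dM}\}\big)\Big)=O(HL\Psi).$$
There are $O(L)$ epochs, so (4) gives the claimed bound. Each round has regret at most $2\sigma$, so by Lemma 7 the failure events add $O(\sigma)$.

*Adaptive environments.* Run Algorithm 2. In each epoch, apply (C2) to every interval and every cross pair that is active throughout it. Except with probability $2d^2T^2e^{-L}$, all these deviations are at most $v(|I|)$. By Lemma 2, all decisions are then correct. Moreover, a pair that survives the pruning for $I$ has $\sum_{t\in I}\alpha_t\Delta_t\le3v(|I|)$.

Fix an epoch, a phase, and a cross pair that is not tied in that phase. Let $I$ consist of their common rounds in which the pair is active, with the last one removed. Put $D=\sum_{t\in I}\Delta_t\ge\gamma|I|$ and $x=qD/n_0$. By (1),
$$x/8\le9\sigma\big(\sqrt{xL/\gamma}+L\big),\qquad\text{so}\qquad x=O(\sigma^2L/\gamma).$$
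The removed round adds at most $2\sigma$ to $D$. Formula (2) applies because play is uniform. Summing over at most $qn_0$ pairs, this epoch and phase contribute $O(n_0\sigma^2L/\gamma)$. There are $O(ML)$ such combinations, and the failure events again add $O(\sigma)$. □

## VII. Conclusion

We considered stable-optimum top-k bandits whose gaps are zero or at least $\gamma$ and whose ties pass through at most $M$ phases. Under the horizon and gap conditions of Theorem 1, the minimax regret is $\widetilde\Theta(\sigma^2\Psi/\gamma)$ for oblivious environments and $\widetilde\Theta(\sigma^2dM/\gamma)$ for adaptive ones. In this class, the $\sqrt T$ dependence of [1] can be reduced to a polylogarithm, but a linear dependence on the number of phases cannot be removed.

Our bounds do not determine the logarithmic factors or the rate for $T<T_0$. The upper bounds also do not cover gaps strictly between $0$ and $\gamma$.

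## Appendix A: Notation Summary

- $\kappa=\min\{k,d-k\}$: effective subset size.
- $\sigma=kB_\theta+B_\eta$: bound on the feedback.
- $\gamma$, $M$: lower bound on nonzero gaps, and upper bound on the number of phases.
- $\Psi$: the oblivious rate, in units of $\sigma^2/\gamma$.
- $n_0$, $q$: the number of active items, and the smaller of $r_0$ and $n_0-r_0$, at the start of an epoch.
- $U_b$, $D_b$: the items active in the last round of block $b$, and the pairwise loss differences summed over $b$.
- $w_\ell$, $H_\ell$: estimation radius and loudness threshold at scale $\ell$.
- $N_b$, $f_b$: number and fraction of loud cross pairs.
- $\rho_b$, $g_b$: truncated regret of block $b$, and the part of it due to near items.
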